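# A Short Proof of Vanishing Rent for the Two-Phase Data-driven Contract

Claude

*Autonomous unpublished manuscript*

Abstract— **A principal repeatedly hires an agent whose effort and type are hidden. There are finitely many types, effort has quadratic cost, and the output carries Gaussian noise whose variance increases strictly with the type. Venkitasubramaniam and Gupta showed that the principal approaches her first best payoff by first testing for the type and then charging accordingly. We give a short proof of their theorem, in which one Gaussian integral controls all adaptive strategies of the agent. It covers any test tolerance below the smallest gap between variances, and any detection phase whose length tends to infinity while being a vanishing fraction of the horizon. Under these conditions honest play is asymptotically optimal for the agent and gives the principal the first best payoff in the limit. If the detection phase also lasts at least a suitable multiple of the logarithm of the horizon, the same limit holds for every exact best response that accepts contracts when indifferent.**

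## I. Introduction

The operator of an infrastructure network often pays for work that she cannot watch. In participatory sensing she sees a measurement but not the care taken over it. In demand response she sees a load but not the discomfort behind it. In both cases she faces *moral hazard*, because effort is hidden, and *adverse selection*, because the cost of effort is hidden as well [1].

Repeated interaction lets her answer these difficulties with statistics. Radner [2] used statistical monitoring to construct approximate equilibria of long principal-agent games, and [3] is a recent treatment of hypothesis testing in repeated games. Venkitasubramaniam and Gupta [4] considered a hidden type that governs both the cost of effort and the output noise. Their main result [4, Theorem 2] is that a detection phase followed by an execution phase removes the agent's rent in the limit. Colluding agents were later studied in [5]. The model, the contract and that theorem are due to [4], as is the insight that the output variance exposes an agent who imitates a lower type. We know of no proof of the theorem other than theirs.

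The main difficulty is to show that no choice of efforts is likely to push the sample variance well below the noise variance. The proof in [4] expands the sample variance into effort, noise and cross terms. It bounds two error events, enlarges the tolerance, and applies Cantelli's inequality to the remaining chi-squared variable. When efforts react to past outputs, the cross term also needs a martingale estimate, which is not spelled out there.

We avoid this expansion. The sample variance is a weighted sum of squared prediction errors. Given the past, each error is Gaussian, and the agent controls only its mean. One Gaussian integral bounds the Laplace transform of the squared error whatever that mean is, and Markov's inequality finishes the estimate. There are no cross terms or auxiliary events, and no bound on the efforts is used. The resulting estimate is exponentially small, whereas that of [4] is of order $1/n$ for $n$ observations.

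The tools are classical: Welford's recursion [6], Chernoff's method [7], and an explicit case of Anderson's inequality for shifted Gaussians [8]. Exponential supermartingales built from squared prediction errors appear in [9]. Ramdas and Martinez-Taboada [10] combine them with Welford's recursion to obtain confidence sets for means. Our contribution is to use these tools to shorten the argument of [4], and every instance we need is derived below.

Section II sets out the model, and Section III gives the contract and the main theorem. Section IV is a supplement on exact best responses, and Section V concludes. The complete proofs are in the Appendix.

## II. Mathematical Formulation

We use the model of [4], in which two risk-neutral players meet for $K$ rounds.

**Principal** The principal commits to a rule for choosing contracts. In round $k$ she offers a payment function $w_k$. If it is accepted and the output is $X_k$, she receives $U_p^k=X_k-w_k(X_k)$.

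**Agent** The agent knows his type $\theta$, which is drawn once from a prior on $\Theta=\{\theta_1,\dots,\theta_M\}$, where $0<\theta_1<\dots<\theta_M$ and $M\ge2$. If he rejects a contract, both players receive zero in that round. If he accepts, he chooses an effort $A_k$ in a compact set $\mathcal A\subset\mathbb R^+$ containing $\Theta$. He receives $U_a^k=w_k(X_k)-A_k^2/(2\theta)$, where

$$X_k=A_k+Q(\theta)N_k. \tag{1}$$

His decisions may be randomized and may depend on the whole past. The noise $N_k\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, is independent of everything up to and including the choice of $A_k$. The noise scale $Q\ge0$ is increasing and one-one, so the variances $v_m=Q(\theta_m)^2\sigma^2$ satisfy

$$v_1<v_2<\dots<v_M. \tag{2}$$

**Game Formulation** The players' objectives are

$$U_p=\frac1K\,\mathbb E\sum_{k=1}^K U_p^k,\qquad U_a=\frac1K\,\mathbb E\Big(\sum_{k=1}^K U_a^k\,\Big|\,\theta\Big).$$

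All contracts below have the form $w(x)=x-\tau/2$. If accepted, such a contract gives the principal exactly $\tau/2$. At effort $a$, it gives the agent the expected payoff

$$a-\frac{\tau}{2}-\frac{a^2}{2\theta}=\frac{\theta-\tau}{2}-\frac{(a-\theta)^2}{2\theta}. \tag{3}$$

We call the agent *honest* if he accepts exactly when $\tau\le\theta$ and then exerts effort $\theta$. This earns him $(\theta-\tau)_+/2$, the most he can expect from that round. By (3), the two expected payoffs in a round add up to at most $\theta/2$, so the principal's first best payoff is $\mathbb E(\theta)/2$.

## III. Dynamic Contract

Fix a detection length $n$ with $2\le n<K$ and a tolerance $\epsilon$. Write

$$\bar X=\frac1n\sum_{k=1}^nX_k,\qquad \hat\sigma^2=\frac1{n-1}\sum_{k=1}^n(X_k-\bar X)^2.$$

The outputs *pass test $m$* if

$$|\bar X-\theta_m|<\epsilon\quad\text{and}\quad|\hat\sigma^2-v_m|<\epsilon. \tag{4}$$

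The strategy of [4], written there for $Q(\theta)=\theta$, is as follows.

**Algorithm 1** Two-phase contract of [4]

1. *Detection.* Offer $w_k(x)=x-\theta_1/2$ in rounds $1,\dots,n$.
2. *Decision.* If a contract was rejected, or if no test is passed, set $\hat\theta=\theta_M$. Otherwise set $\hat\theta=\theta_m$ for the least $m$ whose test is passed.
3. *Execution.* Offer $w_k(x)=x-\hat\theta/2$ in rounds $n+1,\dots,K$.

We keep the tolerance fixed and assume

$$0<\epsilon<\min_{m\ge2}\,(v_m-v_{m-1}). \tag{5}$$

The tolerance is unspecified in [4], but the final estimate in that proof needs $2\epsilon$ to be below this minimum. Some restriction is unavoidable: if $\epsilon>v_m-v_{m-1}$, then type $\theta_m$ passes test $m-1$ with probability tending to one by exerting effort $\theta_{m-1}$.

Define

$$\rho=\max_{m\ge2}\frac{v_{m-1}+\epsilon}{v_m},\qquad \gamma=\big(\rho e^{1-\rho}\big)^{1/2},\qquad \delta_n=\sqrt n\,\gamma^{\,n-1}.$$

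By (5) we have $0<\rho<1$. Hence $\gamma<1$ and $\delta_n\to0$.

**Theorem 1** ([4, Theorem 2]): *Assume (2) and (5). Let the principal use Algorithm 1, with $n\to\infty$ and $n/K\to0$ as $K\to\infty$.*

*(a) For every type and every strategy of the agent,*

$$\Pr\{\hat\theta<\theta\mid\theta\}\le\delta_n \tag{6}$$

*and*

$$U_a\le\frac\theta2\Big(\frac nK+\delta_n\Big)\longrightarrow0.$$

*Honest play has $U_a\ge0$, and is therefore optimal for the agent in the limit.*

*(b) Under honest play, $\Pr\{\hat\theta=\theta\}\to1$ and*

$$\lim_{K\to\infty}U_p=\frac{\mathbb E(\theta)}2.$$

*Proof:* The event $\hat\theta<\theta$ requires a sample variance below $\rho$ times the agent's noise variance. Bounding the Laplace transform of the sample variance one round at a time gives (6). The remaining assertions follow from (3) and the law of large numbers. The Appendix gives each step. □

The statement in [4] does not name the agent's behavior. Its proof evaluates correct detection at effort $\theta$ and bounds imitation of a lower type under arbitrary efforts, for all $n\to\infty$ with $n=o(K)$. Parts (b) and (a) give these conclusions over the same range of $n$. In the next section the agent optimizes exactly at each finite horizon.

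## IV. Exact Best Responses

A *best response* is a strategy that maximizes $U_a$ for the given $K$ and accepts a contract whenever accepting is as good as rejecting. The same tie-breaking appears in [4, Theorem 1]. Without it, type $\theta_1$, who can never expect more than zero, could reject every offer.

**Theorem 2:** *In addition to the hypotheses of Theorem 1, suppose that $n\ge C\log K$ for a constant $C>1/\log(1/\gamma)$. If each type plays any best response at each horizon, then $\Pr\{\hat\theta=\theta\}\to1$ and $U_p\to\mathbb E(\theta)/2$.*

*Proof:* By (6), manipulating the test is worth at most $K\theta\delta_n/2$ in total, which tends to zero. By (3), it has a quadratic cost. Optimal efforts therefore stay too close to $\theta$ to disturb the test. The details are in the Appendix. □

*Remark:* For shorter detection phases, "optimal in the limit" in Theorem 1 cannot be replaced by exact optimality. Suppose that $n\to\infty$, $n=o(\log K)$ and $\epsilon<\Delta:=\theta_2-\theta_1$. Let type $\theta_2$ exert a constant effort $a$ throughout detection and be honest afterwards.

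Then $\bar X$ and $\hat\sigma^2$ are independent. Whatever $a$ is, $\hat\sigma^2$ is distributed as the average of $n-1$ independent copies of $v_2Z^2$, where $Z\sim\mathcal N(0,1)$. Hence

$$q:=\Pr\{|\hat\sigma^2-v_1|<\epsilon\}\ \ge\ \Pr\{|v_2Z^2-v_1|<\epsilon\}^{n-1}=K^{-o(1)}.$$

The probability that $|\bar X-\theta_1|<\epsilon$ tends to one if $a=\theta_1$ and to zero if $a=\theta_2$. Choosing $\theta_1$ in place of $\theta_2$ thus changes the agent's total expected payoff by

$$(1-o(1))(K-n)\,q\,\frac\Delta2-\frac{n\Delta^2}{2\theta_2},$$

which is positive for large $K$. We make no claim about the principal's payoff against exact best responses when the logarithmic condition of Theorem 2 fails.

## V. Concluding Remarks

The theorem of Venkitasubramaniam and Gupta follows from the fact that effort can shift a prediction error but cannot reduce its conditional variance. With Gaussian noise, one integral turns this fact into an exponential bound for all strategies. The bound also handles exact best responses once the detection phase is a sufficiently large multiple of $\log K$. The argument relies on the strict ordering (2), and it does not address a continuum of types or collusion among agents.

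## References

[1] J.-J. Laffont and D. Martimort, *The Theory of Incentives: The Principal-Agent Model*. Princeton University Press, 2002.

[2] R. Radner, "Monitoring cooperative agreements in a repeated principal-agent relationship," *Econometrica*, vol. 49, no. 5, pp. 1127–1148, 1981.

[3] A. Capitaine, A. Scheid, E. Boursier, A. Durmus, and M. I. Jordan, "Test-then-punish: A statistical approach to repeated games," arXiv:2603.05619, 2026.

[4] P. Venkitasubramaniam and V. Gupta, "Data-driven contract design," in *American Control Conference (ACC)*, 2019.

[5] N. Aguiar, P. Venkitasubramaniam, and V. Gupta, "Data-driven contract design for multi-agent systems with collusion detection," arXiv:2105.02931, 2021.

[6] B. P. Welford, "Note on a method for calculating corrected sums of squares and products," *Technometrics*, vol. 4, no. 3, pp. 419–420, 1962.

[7] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Annals of Mathematical Statistics*, vol. 23, no. 4, pp. 493–507, 1952.

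[8] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proceedings of the American Mathematical Society*, vol. 6, no. 2, pp. 170–176, 1955.

[9] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, "Time-uniform, nonparametric, nonasymptotic confidence sequences," *Annals of Statistics*, vol. 49, no. 2, pp. 1055–1080, 2021.

[10] A. Ramdas and D. Martinez-Taboada, "Gaussian-efficient nonasymptotic confidence sets for unbounded means," arXiv:2610.42058, 2026.

## Appendix

Throughout, we fix the type $\theta=\theta_i$, put $v=v_i$, and condition all probabilities and expectations on this type.

### Proof of Theorem 1

*The bound (6).* There is nothing to prove if $i=1$, so let $i\ge2$; then $v>0$. In a rejected round, put $A_k=0$ and define $X_k$ by (1). This does not affect $\hat\theta$.

Let $\bar X_k$ be the mean of the first $k$ outputs and let $S_k=\sum_{j\le k}(X_j-\bar X_k)^2$. For $k\ge2$, let $Y_k=X_k-\bar X_{k-1}$ be the prediction error. The sum $\sum_{j\le k}(X_j-\bar X_{k-1})^2$ equals both $S_{k-1}+Y_k^2$ and $S_k+Y_k^2/k$. This gives Welford's recursion

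$$S_k=S_{k-1}+\frac{k-1}{k}\,Y_k^2,\qquad S_1=0. \tag{7}$$

Given the history up to and including the choice of $A_k$, the value $S_{k-1}$ is known and $Y_k$ is Gaussian with variance $v$. For any $Y\sim\mathcal N(b,v)$ and $u\ge0$, completing the square gives

$$\mathbb E\,e^{-uY^2/(2v)}=\frac{e^{-ub^2/(2v(1+u))}}{\sqrt{1+u}}\le\frac1{\sqrt{1+u}}. \tag{8}$$

Set $t=1/\rho-1$ and apply (8) conditionally with $u=t(k-1)/k$. Since $1+u\ge(k-1)/(k\rho)$, the recursion (7) yields

$$\mathbb E\,e^{-tS_k/(2v)}\le\sqrt{\frac{k\rho}{k-1}}\ \mathbb E\,e^{-tS_{k-1}/(2v)}.$$

The product over $k=2,\dots,n$ telescopes, so $\mathbb E\,e^{-tS_n/(2v)}\le\sqrt n\,\rho^{(n-1)/2}$.

If $\hat\theta<\theta$, some test $m<i$ is passed, and so $\hat\sigma^2<v_{i-1}+\epsilon\le\rho v$. By Markov's inequality and $t\rho=1-\rho$,

$$\Pr\{\hat\theta<\theta\}\le\Pr\{S_n\le(n-1)\rho v\}\le e^{(1-\rho)(n-1)/2}\sqrt n\,\rho^{(n-1)/2}=\delta_n.$$

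*The agent's payoff.* By (3), the agent expects at most $\theta/2$ in any round, and at most zero in an execution round unless $\hat\theta<\theta$. Thus $KU_a\le(n+K\delta_n)\theta/2$. An honest agent expects at least zero in each round. This proves (a).

*The principal's payoff.* An honest agent accepts all detection contracts, and his outputs are i.i.d. $\mathcal N(\theta,v)$. By the law of large numbers he passes test $i$ with probability tending to one. In that event $\hat\theta\le\theta$, so (6) gives $\Pr\{\hat\theta=\theta\}\to1$.

The principal receives between $0$ and $\theta/2$ in every round, and exactly $\theta/2$ in each execution round when $\hat\theta=\theta$. Therefore

$$\Big(1-\frac nK\Big)\Pr\{\hat\theta=\theta\}\,\frac\theta2\ \le\ \frac1K\,\mathbb E\sum_{k=1}^KU_p^k\ \le\ \frac\theta2. \tag{9}$$

Letting $K\to\infty$ and averaging over the finitely many types proves (b). □

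### Proof of Theorem 2

Actions in the execution phase do not affect later contracts. By (3), a best response is therefore almost surely honest there. It also accepts every detection contract. Indeed, a rejection leaves the agent zero in the execution phase, whereas honest play from that round on earns the maximum in each remaining detection round and at least zero afterwards.

With $D=\sum_{k\le n}(A_k-\theta)^2$, formula (3) now gives

$$KU_a=\frac{n(\theta-\theta_1)}2-\frac{\mathbb E D}{2\theta}+\frac{K-n}2\,\mathbb E(\theta-\hat\theta)_+.$$

Honest play earns at least the first term on the right, so a best response does too. Using (6) and $K\le e^{n/C}$, we obtain

$$\mathbb ED\le\theta^2K\delta_n\le\frac{\theta^2}{\gamma}\sqrt n\,\big(\gamma e^{1/C}\big)^n\longrightarrow0.$$

Compare the actual detection outputs with the honest outputs $\theta+Q(\theta)N_k$ generated by the same noise. The Euclidean distance between the two vectors is $\sqrt D$. Their sample means differ by at most $\sqrt{D/n}$. Because centering is an orthogonal projection, their sample standard deviations differ by at most $\sqrt{D/(n-1)}$.

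Hence $\bar X\to\theta$ and $\hat\sigma^2\to v$ in probability, and test $i$ is passed with probability tending to one. Together with (6), this gives $\Pr\{\hat\theta=\theta\}\to1$. The agent accepts exactly the contracts with $\tau\le\theta$, so (9) holds again, and averaging over types completes the proof. □
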